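# The Optimal Linear Rate of Deterministic Polarity Methods for the Maximum-Volume Inscribed Ellipsoid Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polarity process of Khachiyan and Todd approximates the maximum-volume inscribed ellipsoid (MaxIE) of a polytope $P\subset\mathbb R^n$ by computing the minimum-volume covering ellipsoid (MinCE) of $(P-x)^\circ$ at a sequence of points $x$. Sun recently proved that it converges linearly, at an instance-dependent rate. We ask how fast any deterministic method can converge if it accesses $P$ only through these subproblems. For all sufficiently large $n$ and every $\varepsilon\le n^{-10}$, we prove that $\Omega(\sqrt n\log(1/\varepsilon))$ subproblems are needed in the worst case to approximate the log-volume of the MaxIE within $\varepsilon$. This holds even if the points are arbitrary and every subproblem returns exact primal and dual solutions. The hard polytopes have $O(n^{5/2}\log(1/\varepsilon))$ inequalities. A polarity process with momentum attains the bound from a warm start. For radius ratio $R$, such a start costs $O(n\log(nR))$ queries when exterior queries return a violated inequality. In high dimension, the best worst-case linear rate in this model is therefore $1-\Theta(1/\sqrt n)$.

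## 1 Introduction

Every full-dimensional polytope
$$P=\{y\in\mathbb R^n: f_k(y)\ge0,\ k\in[m]\},$$
where the $f_k$ are nonconstant affine functions, contains a unique ellipsoid of largest volume, $\mathrm{MaxIE}(P)$. An ellipsoid in $P$ is *$\gamma$-maximal* if it has at least $\gamma$ times that volume. We write $\varepsilon=\log(1/\gamma)$.

Khachiyan and Todd [7] observed that each $x\in\operatorname{int}P$ yields an inscribed ellipsoid
$$\mathcal E_P(x):=x+\bigl(\mathrm{MinCE}((P-x)^\circ)\bigr)^\circ .$$
Their *polarity process* repeatedly replaces $x$ by the center $\mathcal K(x)$ of this ellipsoid. K. Sun [11] analyzed it through the potential
$$v(x):=\log\operatorname{Vol}\bigl(\mathrm{MinCE}((P-x)^\circ)\bigr),$$
and proved that the gap to $v^*:=\min v$ contracts by a factor $q<1$ that depends on the instance.

The rule $x\mapsto\mathcal K(x)$ is only one way to use a MinCE solver. One could add line searches or quasi-Newton corrections, probe the boundary, or solve a MaxIE problem over the inequalities found so far. The following model contains all these options.

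**Definition 1 (Polar oracle).** A *polar oracle* for $P$ accepts any $x\in\mathbb R^n$. If $x\in\operatorname{int}P$, it returns $\mathcal E_P(x)$ and an optimal dual solution of the MinCE problem, namely the positive weights and the functions $f_k$ that carry them. Otherwise it returns some $f_k$ with $f_k(x)\le0$.

An algorithm sees $P$ only through such an oracle, and its computation between queries is unrestricted. When several answers are admissible, it must be correct for each of them. We show that, in high dimension, the optimal dependence of a deterministic algorithm on the accuracy is $\sqrt n\log(1/\varepsilon)$.

### 1.1 Related work

The closest work is [11]. It proves convexity of $v$, a gradient formula and linear convergence, and it analyzes inexact subproblems. It credits the first asymptotic convergence argument to unpublished notes of X. A. Sun. It gives no lower bounds, and we know of no earlier lower bound for general algorithms with the polar oracle. The interior-point methods of Khachiyan and Todd [7] and Anstreicher [1] read all the inequalities, so they lie outside our model.

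Our proof uses the resisting-oracle method of Nemirovski and Yudin [9], including the ideas of choosing new directions orthogonally to past information and of restarting on a smaller scale. For smooth strongly convex minimization with condition number $\kappa$, the lower bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ is classical when the dimension exceeds a constant multiple of the number of queries [9,10]; see Drori and Taylor [4] for sharp forms. Woodworth and Srebro [14] proved related bounds for proximal oracles. These results do not apply directly here. The function $v$ must come from a polytope, the oracle returns a shape matrix and contact inequalities besides a gradient, and we keep $n$ fixed as $\varepsilon\to0$.

Recent lower bounds for weaker oracles include those of Vempala [13] for linear optimization and of Liu et al. [8] for isotropic rounding, both with membership queries. Kerger's adversary for exact function values [6] keeps, as ours does, a separate uncertainty set for each of many affine pieces.

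Our upper bound applies two standard methods: Nesterov's accelerated gradient method [10], and the center-of-gravity method of Levin and Newman [3, Sect. 2.1].

### 1.2 Our contributions

Let $\mathbb B$ be the Euclidean unit ball and $\Delta$ a regular simplex circumscribed about it. Let $\mathcal P_n$ be the class of polytopes with
$$(1-n^{-3})\mathbb B\subseteq P\subseteq(1+n^{-3})\Delta .$$

- **Lower bound.** For large $n$ and $\varepsilon\le n^{-10}$, every deterministic algorithm needs $\Omega(\sqrt n\log(1/\varepsilon))$ polar queries on $\mathcal P_n$, even to estimate the optimal log-volume (Theorem 1 and Corollary 1). The hard polytopes can be chosen either with $O(n^{5/2}\log(1/\varepsilon))$ inequalities or inside $2\mathbb B$.

- **A body that is slow at every iteration.** For large $n$ and every deterministic rule for choosing the points, there is one convex body on which each interior query $x_T$ satisfies $v(x_T)-v^*\ge n^{-9}\exp(-CT/\sqrt n)$ (Corollary 2).

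- **Matching acceleration.** A momentum variant of the process needs $O(\sqrt n\log(1/\varepsilon))$ queries from a warm start, and $O(n\log(nR))$ more to find that start (Theorem 2). Hence the lower bound on $\mathcal P_n$ is tight up to an absolute constant (Corollary 3).

### 1.3 Notation and organization

Throughout, $d=n+1$, and $\mathbf 1$ is the all-ones vector. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean and Frobenius. Volume is normalized by $\operatorname{Vol}(\mathbb B)=1$. The constants $C,C_0,C_1,n_0$ and those hidden in asymptotic notation are absolute. We have not optimized them, and $n_0$ is very large.

Section 2 expresses the oracle through quadratic forms. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 The quadratic form of an ellipsoid

Let $\mathcal F$ be the $d$-dimensional space of affine functions on $\mathbb R^n$. For a symmetric bilinear form $X$ on $\mathcal F$, write $X(f)=X(f,f)$. An ellipsoid $E=z+B\mathbb B$ with $B\succ0$ defines the form
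$$q_E(f,g):=f(z)g(z)-\langle B\nabla f,B\nabla g\rangle,$$
which satisfies
$$q_E(f)=\bigl(\min_Ef\bigr)\bigl(\max_Ef\bigr).\tag{1}$$
In particular, if $a\ge0$, $q_E(f)\ge-a$ and $\max_Ef\ge M>0$, then $f\ge-a/M$ on $E$.

### 2.2 The lifted MinCE problem and its certificates

Let $P=\{y:f(y)\ge0\ \forall f\in\mathcal G\}$ be a convex body, where $\mathcal G$ is a compact family of nonconstant affine functions, and let $x\in\operatorname{int}P$. In the coordinates $f\mapsto(-\nabla f,f(x))$, the usual lifting of the MinCE problem is
$$\max_{X\succ0}\ \log\det X\quad\text{s.t.}\quad X(f)\le f(x)^2\quad\forall f\in\mathcal G.\tag{2}$$
We use the following standard facts [5], [12, Ch. 2]. The optimizer $X$ is unique, and
$$\mathrm{MinCE}((P-x)^\circ)=\{-\nabla f:\ f\in\mathcal F,\ f(x)=1,\ X(f)\le1\}.$$
A feasible $X$ is optimal if and only if it has a *certificate*: at most $d(d+1)/2$ functions $f_k\in\mathcal G$ and weights $\lambda_k>0$ with
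$$X(f_k)=f_k(x)^2,\qquad X^{-1}=\sum_k\lambda_k\frac{f_kf_k^\top}{f_k(x)^2}.\tag{3}$$
Here $f_k$ is read as a vector in any basis of $\mathcal F$. Equation (3) implies $\sum_k\lambda_k=d$ and $\lambda_k\le1$. The numbers $\lambda_k/d$ form an optimal dual solution.

**Lemma 1.** *Let $X$ solve (2) and let $E=\mathcal E_P(x)$. There is $\rho\in(0,1)$ with*
$$f(x)g(x)-X(f,g)=\rho\,q_E(f,g)\qquad\forall f,g\in\mathcal F.$$
*Consequently $X(f)\le2\max_Pf^2$. If $u(x)=0$, then $X(f,u)=-\rho\,q_E(f,u)$ and $X(u)\le\rho\max_Pu^2$.*

*Proof.* Let $f(x)=1$. Since $x\in\operatorname{int}E$, (1) shows that $q_E(f)\ge0$ exactly when $f\ge0$ on $E$. This means $-\nabla f\in(E-x)^\circ$, which is equivalent to $X(f)\le1$.

So on the hyperplane $f(x)=1$, the quadratic polynomials $q_E(f)$ and $f(x)^2-X(f)$ have the same nonnegativity set, and that set is a full-dimensional ellipsoid. They are therefore positive multiples of each other. Homogeneity and continuity extend the identity to $\mathcal F$. The constant function $1$ gives $\rho=1-X(1)<1$. The remaining claims follow from (1). ∎

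## 3 A lower bound for the polar oracle

We first describe the construction informally. The adversary keeps provisional positions for half the facets of a simplex, and all its past answers stay a distance of order $b$ inside them. To answer a query, it adds real facets at depth $b$, tilted with slope $L$ along a new direction.

The returned ellipsoid gains only about $L^2$ from the tilt at a typical facet. An ellipsoid displaced by a multiple of $t=b/L$ recovers the whole depth. To move the optimum that far, the adversary tilts the provisional facets by about $t/n$, which costs about $t^2/n$ in depth. For $t\asymp\sqrt nL$, both losses are of order $b/\sqrt n$.

Two further devices are needed. The facet nearest the query is treated separately, because the query may be arbitrarily close to it. Periodic restarts replenish the supply of new directions.

### 3.1 Stability of the oracle under tilting

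The next estimate is uniform in the query point, which may be arbitrarily close to the boundary of the body $O$.

**Lemma 2.** *Let $O$ be a convex body and $x\in\operatorname{int}O$. Let $f_i$ be at most $d$ nonconstant affine functions such that*
$$f_i(x)\ge\tfrac1{10},\qquad\max_O\Bigl|\sum_i\zeta_i(f_i-1)\Bigr|\le2\|\zeta\|\quad\forall\zeta.\tag{4}$$
*Let $E'$ be the oracle ellipsoid at $x$ for $O\cap\bigcap_i\{f_i\ge0\}$. Let $u_i\in\mathcal F$ and $\ell_i>0$ satisfy*
$$u_i(x)=0,\qquad q_{E'}(f_i,u_i)=0,\qquad\max_O|u_i|\le\ell_i\le\ell\le\frac1{100\sqrt d}.$$
*Let $E$ be the oracle ellipsoid at $x$ for $O\cap\bigcap_i\{f_i+u_i\ge0\}$. With $C_0=2000$, the following hold.*

1. $\sum_i\bigl(q_E(f_i,u_i)/(\ell\ell_i)\bigr)^2\le C_0^2n$.
2. *If $f\ge0$ on $O$, $u(x)=0$ and $q_{E'}(f,u)=0$, then $|q_E(f,u)|\le C_0\sqrt n\,\ell f(x)\max_O|u|$.*

*Proof.* Let $X'$ and $X$ be the lifted optimizers for $E'$ and $E$. Give $\mathcal F$ the inner product $X'$, with norm $|\cdot|$, and define a symmetric operator $Z$ by $X(f,g)=X'(f+Zf,g)$. Put $\phi=\|Z\|_F$ and $\ell'=\max_i|u_i|$. Lemma 1 gives $\ell'\le\ell$ and $X'(f_i,u_i)=0$.

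Let $\lambda_i'$ and $\lambda_i$ be the weights of $f_i$ and $f_i+u_i$ in certificates for $X'$ and $X$, taken as zero when absent. Set $\Lambda=\max\{\sum_i\lambda'_i,\sum_i\lambda_i\}\le d$. All other members of the two certificates are constraints of $O$, and both forms satisfy those.

**Bounding $Z$.** We have $X'(f_i+u_i)\le f_i(x)^2+\ell'^2$. The certificate of $X$ therefore gives
$$\operatorname{tr}(\mathrm{Id}+Z)^{-1}-d\le100\Lambda\ell'^2.$$
We also have $X(f_i)\le X(f_i+u_i)+2|X(f_i,u_i)|\le f_i(x)^2+2\ell'|Zf_i|$. The certificate of $X'$ gives $\sum_i\lambda'_i|Zf_i|^2/f_i(x)^2\le\phi^2$, and then
$$\operatorname{tr}(\mathrm{Id}+Z)-d\le20\ell'\sum_i\lambda_i'\frac{|Zf_i|}{f_i(x)}\le20\ell'\sqrt\Lambda\,\phi .$$
The two left sides add up to $\sum\mu^2/(1+\mu)$ over the eigenvalues $\mu$ of $Z$. With $\beta=10\ell'\sqrt\Lambda\le\frac1{10}$, we obtain
$$\frac{\phi^2}{1+\phi}\le\beta^2+2\beta\phi.$$
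This excludes $\phi\ge1$. Hence $\phi^2\le2\beta^2+4\beta\phi$, and
$$\phi\le50\ell'\sqrt\Lambda\le\tfrac12,\qquad X'\preceq2X.\tag{5}$$
If $\Lambda=0$, then $X=X'$ and both claims are immediate. Assume $\Lambda>0$.

**Bounding the constant function.** Suppose first that $\Lambda=\sum_i\lambda'_i$, and write
$$\Lambda\cdot1=\sum_i\lambda'_if_i-\sum_i\lambda'_i(f_i-1).$$
By (4), $f_i(x)\le3$. So (3) and Cauchy–Schwarz bound the norm of the first sum by $3\sqrt\Lambda$. By (4) and Lemma 1, the second has norm at most $3\|\lambda'\|\le3\sqrt\Lambda$.

If instead $\Lambda=\sum_i\lambda_i$, argue in the norm of $X$ with $f_i+u_i$ in place of $f_i$. The additional sum $\sum_i\lambda_iu_i$ has norm at most $\Lambda\ell\le\sqrt\Lambda$. By (5), both cases give $|1|\le10/\sqrt\Lambda$.

**Bounding the cross terms.** Splitting $f_i=1+(f_i-1)$ now gives $|\sum_i\zeta_if_i|\le13\sqrt{d/\Lambda}\,\|\zeta\|$. Together with (5),
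$$\Bigl(\sum_i|Zf_i|^2\Bigr)^{1/2}\le650\sqrt d\,\ell'.$$
For $f$ as in claim 2, Lemma 1 gives $|f|\le f(x)$, so $|Zf|\le50\sqrt d\,\ell'f(x)$.

Let $\rho$ be the constant of Lemma 1 for $X$. If $u(x)=0$, then (5) gives $|u|\le\sqrt{2\rho}\max_O|u|$. In particular $\ell'\le\sqrt{2\rho}\,\ell$. If also $X'(f,u)=0$, then
$$\rho\,|q_E(f,u)|=|X'(Zf,u)|\le|Zf|\sqrt{2\rho}\max_O|u|.$$
On substituting the bounds for $|Zf_i|$, $|Zf|$ and $\ell'$, the factor $\rho$ cancels. Both claims follow, since $1300\sqrt d\le C_0\sqrt n$. ∎

### 3.2 Perturbed simplices

For the rest of Section 3, $n\ge n_0$ is large. Take unit vectors $\nu_1,\dots,\nu_d$ with pairwise inner products $-1/n$, and put $s_k(y)=1-\langle\nu_k,y\rangle$. Then
$$\Delta=\{y:s_k(y)\ge0\ \forall k\},\qquad\mathrm{MaxIE}(\Delta)=\mathbb B,$$
$$\sum_ks_k=d,\qquad\sum_k(s_k(y)-1)^2=\frac dn\|y\|^2.$$

Partition $[d]$ into $I$ and $J$ with $|I|=\lfloor d/2\rfloor$. For $h\in\mathbb R^J$, write $\hat h=\sum_{j\in J}h(j)s_j$. Let $\sigma=\mathbf 1/|J|\in\mathbb R^J$ and $\mathbb D=1.1\,\mathbb B$.

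For a family $H=(h_i)_{i\in I}$ in $\mathbb R^J$ with $\|h_i\|\le n^{-4}$, define
$$\Delta(H)=\{s_j\ge0\ (j\in J),\ \ s_i+\hat h_i\ge0\ (i\in I)\},\qquad\xi_j(H)=\frac1{1-\sum_ih_i(j)}.$$
Then $\|\xi-\mathbf 1\|\le n^{-2}$. On $\mathbb D$, the vector $(s_k-1)_k$ has norm at most $1.2$. Hence on $\mathbb D$,
$$\tfrac12\le\hat\sigma\le2,\qquad|\hat h|\le\sqrt n\,\|h\|,\qquad|\hat w|\le2\|w\|\ \text{ if }w\perp\xi.\tag{6}$$

**Lemma 3.** *The ellipsoid $\mathrm{MaxIE}(\Delta(H))$ lies in $\mathbb D$ and has volume $\prod_j\xi_j$. For $i\in I$, the function $s_i+\hat h$ is nonnegative on it whenever*
$$\langle h-h_i,\xi\rangle\ge\|h-h_i\|^2.\tag{7}$$

*Proof.* The functions $\tilde s_i=s_i+\hat h_i$ and $\tilde s_j=s_j/\xi_j$ sum to $d$. So $\tilde s_k=s_k\circ A$ for an affine map $A$, and the ellipsoid is $A^{-1}\mathbb B$. The linear map $s\mapsto\tilde s$ is triangular and preserves the coordinate sum, so $\det A=\prod_j\xi_j^{-1}$. This map is within $O(n^{-2})$ of the identity, and $\|s\|=O(\sqrt n)$ on $\mathbb B$. Therefore $A^{-1}\mathbb B\subseteq\mathbb D$.

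Since $\|\sum_k\pi_k\nu_k\|^2=(d\|\pi\|^2-(\sum_k\pi_k)^2)/n$, a function $\sum_k\pi_ks_k$ is nonnegative on $\mathbb B$ when $\sum_k\pi_k\ge\|\pi\|$. With $w=h-h_i$, we have $s_i+\hat h=\tilde s_i+\sum_jw(j)\xi_j\tilde s_j$. Under (7), these coefficients have sum at least $1+\|w\|^2$ and norm at most $(1+2\|w\|^2)^{1/2}$. ∎

### 3.3 The adversary

Fix the parameters
$$K=10^6,\qquad\delta=1000K/\sqrt n,\qquad\eta=n^{-3},\qquad N=\lceil n^{2/3}\rceil.$$
The adversary keeps a growing compact family $\mathcal G$ of affine functions, which defines a body $O$. To *commit $h$ at $i$* means to add $s_i+\hat h$ to $\mathcal G$.

For each $i\in I$, it also keeps a provisional vector $h_i\in\mathbb R^J$, a radius $L_i>0$ and a subspace $U_i\subseteq\mathbb R^J$. These determine
$$\xi=\xi(H),\qquad L=\max_iL_i,\qquad t=K\sqrt n\,L,\qquad b_i=tL_i,$$
as well as a *reserve* $S_i$ and a *wall* $W_i\subseteq S_i$:
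$$S_i=\{h_i+w-\beta\sigma:\ w\in U_i,\ \|w\|\le L_i,\ \beta\le b_i\},$$
$$W_i=\{h_i+w+b_i\sigma:\ w\in U_i,\ \|w\|\le L_i/n\}.$$
The number $\beta$ may be negative. Within a step, a superscript $+$ marks the value after the step.

---

**Algorithm 1: The resisting polar oracle**

**Initialize.** Let $\mathcal G$ consist of the $s_j$ with $j\in J$ and the functions $1.1-\langle\nu,\cdot\rangle$ with $\|\nu\|=1$. Set $h_i=0$, $L_i=n^{-3}$ and $U_i=\xi^\perp$. Open a round.

**Opening a round.** Record the current values with a superscript $0$. For each $i$, commit all of $W_i$ at $i$. Then multiply every $L_i$ by $n^{-2}$.

**Answering a query $x$.** If $x\notin\operatorname{int}O$, return some $f\in\mathcal G$ with $f(x)\le0$ and change nothing. Otherwise choose $p\in I$ minimizing $s_p(x)$, put $f_p=s_p+\hat h_p$, and perform one of two *steps*.

*Cutting step*, if $f_p(x)\le\frac12b_p\hat\sigma(x)$. Commit $h_p-\frac12b_p\sigma$ at $p$, and return that inequality. Set $h_p^+=h_p-\frac34b_p\sigma$ and $\theta_p=\frac14$. For $i\ne p$, set $h_i^+=h_i$ and $\theta_i=1$.

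*Tilting step*, otherwise.

1. Restrict every $U_i$ by the condition $\hat w(x)=0$. Then commit $h_p$ and all of $W_p$ at $p$.
2. For $i\ne p$, put $f_i=s_i+\hat h_i-b_i\hat\sigma$. Let $E'$ be the oracle ellipsoid at $x$ for $O\cap\bigcap_{i\ne p}\{f_i\ge0\}$. Restrict every $U_i$, including $U_p$, by $q_{E'}(f_i,\hat w)=0$. Let $\Pi_i$ be the orthogonal projection onto the result.
3. Put $\alpha=4t/\sum_{i\ne p}L_i$. Choose a unit vector $e\in\mathbb R^J$ such that $u_i=L_i\Pi_ie$ and $\bar u=\alpha\sum_{i\ne p}u_i$ satisfy
$$\|e-\Pi_ie\|\le n^{-1/7},\qquad|\langle u_i',\bar u\rangle|\le L_i'\,t/\sqrt n\qquad\forall i\in I.\tag{8}$$
Here $u_i',L_i'$ range over the data of all earlier tilting steps of this round.
4. For $i\ne p$, commit $h_i+u_i-b_i\sigma$ at $i$. Return $E=\mathcal E_O(x)$ with a certificate from $\mathcal G$.
5. For $i\ne p$, set
$$h_i^+=h_i+\alpha u_i,\qquad r_i=\frac{|q_E(f_i,\hat u_i)|}{4LL_i},\qquad\theta_i=1-\frac{160(1+r_i)}{K\sqrt n}.$$
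Set $h_p^+=h_p+\eta(b_p\sigma-u_p)$ and $\theta_p=\eta/2$. Restrict every $U_i$ by $q_E(f_i,\hat w)=0$ and $w\perp e$.

**Ending either step.** Restrict every $U_i$ by $w\perp\xi^+$. Put $\tilde L_i=(1-\delta)\theta_iL_i$, and let $L^+$ be the $\lceil|I|/2\rceil$-th largest of these numbers. Set $L_i^+=\min\{\tilde L_i,L^+\}$.

**Closing a round.** After $N$ steps, multiply every $L_i$ by $\kappa=L/(32nL^0)$, reset every $U_i$ to $\xi^\perp$, and open a new round.

---

**Lemma 4.** *Algorithm 1 is well defined and has the following properties.*

1. *Between steps, $U_i\subseteq\xi^\perp$, and at least half of the $L_i$ equal $L$.*
2. *In a tilting step, $\alpha\le\delta/50$, $\theta_i\ge\frac12$ for $i\ne p$, and*
$$\sum_{i\ne p}r_i^2\le C_0^2n,\qquad|q_E(f_p,\hat u_p)|\le f_p(x)\,b_p/100.$$
3. *In every step, $S_i^+\subseteq S_i$ and*
$$t^+\le(1-\delta)t,\qquad b_i^+\le(1-\delta)\theta_ib_i,\qquad\|h_i^+-h_i\|\le L_i-L_i^+.$$
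4. *Always $\|h_i\|\le n^{-5}$, and every committed $h$ has $|\hat h|\le n^{-3}$ on $\mathbb D$.*

*Proof.* We use induction on the steps. Claim 1 holds by construction. It gives $\alpha\le4K\sqrt n/(n/4-1)\le\delta/50$.

**Existence of $e$.** Each step imposes at most five linear conditions on $U_i$, so $\dim\ker\Pi_i\le5N$. Write $\bar u=4t\bar\Pi e$, where $\bar\Pi$ is a convex combination of the $\Pi_i$. An earlier direction $e'$ of this round has $\bar\Pi e'=0$. So (8) for that step gives $\|\bar\Pi u_i'\|\le n^{-1/7}L_i'$.

For a fixed vector $g$ and a uniformly random unit vector $e$, the spherical cap bound [2, Lemma 2.2] gives
$$\Pr\bigl(|\langle g,e\rangle|>\|g\|\log n/\sqrt n\bigr)\le2\exp(-\tfrac14\log^2n).$$
Apply this to orthonormal bases of the spaces $\ker\Pi_i$ and to the vectors $\bar\Pi u_i'$. There are at most $n^2$ vectors in all, so some $e$ avoids every bad event. This $e$ satisfies (8), because $\sqrt{5N/n}\log n\le n^{-1/7}$ and $4n^{-1/7}\log n\le1$.

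**Claim 2.** The functions committed in item 1 are positive at $x$, so $x$ stays interior. Apply Lemma 2 to the body $O$ after item 1, with the functions $f_i,\hat u_i$ for $i\ne p$.

For $i\ne p$, we have $s_i(x)\ge\frac12(s_i(x)+s_p(x))\ge1-1.1/\sqrt2>0.2$. Also $|f_i-s_i|\le n^{-3}$ and $\|(s_k-1)_k\|\le1.2$ on $\mathbb D$. Thus (4) holds. By (6), we may take $\ell_i=2L_i$ and $\ell=2L$. The two displayed estimates follow, since $4C_0/K<1/100$. The first of them gives $\theta_i\ge\frac12$.

**Claims 3 and 4.** The bounds on $t^+$ and $b_i^+$ follow from $L_i^+\le(1-\delta)\theta_iL_i$. The other parts of claim 3 follow from $U_i^+\subseteq U_i$, from $\|b_i\sigma\|\le L_i$, and from these inequalities:

- $\alpha L_i+L_i^+\le L_i$ for $i\ne p$ in a tilting step;
- $2\eta L_p+L_p^+\le L_p$ in a tilting step;
- $\frac34b_p+b_p^+\le b_p$ and $\frac34L_p+L_p^+\le L_p$ in a cutting step.

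The radii never increase, and they equal $n^{-5}$ before the first step. Telescoping gives $\|h_i\|\le n^{-5}$. Every committed vector then has norm at most $2n^{-4}$, and (6) completes the proof. ∎

### 3.4 The answers lie in a smaller simplex

Call $h$ *safe at $i$* if $s_i+\hat h\ge0$ on every ellipsoid returned so far. The safe vectors form a convex set, and adding a nonnegative multiple of $\sigma$ preserves safety.

**Proposition 1.** *After each opening, step and closing, all returned ellipsoids lie in $O$, and every vector of $S_i$ is safe at $i$.*

*Proof.* We argue by induction. Vectors are committed only from the current reserves, so no commitment cuts an earlier answer. Openings and steps shrink the reserves. It remains to check the new ellipsoid $E$ of a tilting step against each $S_i^+$, and to check closings.

**Tilting step, $i\ne p$.** A vector of $S_i^+$ has the form $h_i+g-\beta\sigma$, where
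$$g=\alpha u_i+w,\qquad w\in U_i^+,\qquad\|g\|\le L_i,\qquad\beta\le\theta_ib_i.$$
We have $q_E(f_i+\hat u_i)\ge0$ and $q_E(f_i,\hat w)=0$. Also $q_E(\hat u_i)\le0$, because $\hat u_i$ vanishes at $x\in E$. By (1) and (6),
$$\begin{aligned}q_E(f_i+\hat g)&=q_E(f_i+\hat u_i)-q_E(\hat u_i)-2(1-\alpha)q_E(f_i,\hat u_i)+q_E(\hat g)\\&\ge-8r_iLL_i-4L_i^2.\end{aligned}$$
Since $(f_i+\hat g)(x)\ge\frac1{10}$, it follows that on $E$,
$$f_i+\hat g\ge-80(1+r_i)LL_i=-\tfrac12(1-\theta_i)b_i.$$
Adding $(b_i-\beta)\hat\sigma\ge\frac12(1-\theta_i)b_i$ proves safety.

**Tilting step, $i=p$.** Write $f=f_p$ and $b=b_p$. A vector of $S_p^+$ has the form $h_p+g+\beta\sigma$, where
$$g=-\eta u_p+w,\qquad w\in U_p^+,\qquad\|g\|\le2\eta L_p,\qquad\beta\ge\eta b/2.$$
Let $\mu=\min_Ef\ge0$ and $M=\max_Ef$. As the step is not a cutting step, $M\ge f(x)\ge b/4$.

Put $\chi=2\eta n$. The wall committed in item 1 gives $f+b\hat\sigma\pm\hat g/\chi\ge0$ on $E$. Hence $|\hat g|\le9\chi M$ on $E$, and $\max_E(f+\hat g)\ge M/2$. Adding the two inequalities $q_E(f+b\hat\sigma\pm\hat g/\chi)\ge0$ gives
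$$q_E(\hat g)\ge-\chi^2q_E(f+b\hat\sigma)\ge-9\chi^2(\mu+2b)M.$$
By Lemma 4(2) and $\chi^2=4\eta/n$,
$$q_E(f+\hat g)\ge\mu M-\frac{\eta bM}{50}-9\chi^2(\mu+2b)M\ge-\frac{\eta bM}{20}.$$
So $f+\hat g\ge-\eta b/10$ on $E$. Adding $\beta\hat\sigma\ge\eta b/4$ proves safety.

**Closing.** The reserves are nested during the round, so
$$h_i=h_i^0+w-\beta\sigma,\qquad w\perp\xi^0,\qquad\|w\|\le n^{-2}L_i^0,\qquad\beta\le b_i^0.$$
Lemma 4(3) also gives $\|\xi-\xi^0\|\le2\sum_i\|h_i-h_i^0\|\le t^0$.

Let $g\perp\xi$ with $\|g\|\le L_i^0/(4n)$, and write $g=g'-\beta'\sigma$ with $g'\perp\xi^0$. Then $|\beta'|\le2\|g\|t^0\le b_i^0$ and $\|g'\|\le2\|g\|$. Therefore
$$h_i+g+3b_i^0\sigma=h_i^0+(w+g')+(3b_i^0-\beta-\beta')\sigma$$
is a vector of the committed wall $W_i^0$ plus a nonnegative multiple of $\sigma$. It is thus safe.

The vector $h_i-b_i\sigma$ is safe too. Combine these two vectors with weights $\omega=b_i/(8b_i^0)\le\frac18$ and $1-\omega$. This shows that $h_i+\omega g-\frac12b_i\sigma$ is safe. Since $\omega L_i^0/(4n)=\kappa L_i$ and $\kappa^2b_i\le b_i/2$, the whole new reserve is safe. ∎

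### 3.5 A larger ellipsoid remains feasible

Stop the adversary after any finite number of queries. In Sections 3.5 and 3.6, a star on the adversary's data marks the final values.

**Lemma 5.** *At every earlier moment, $\|\xi^*-\xi\|\le\sqrt n\,t$. For every tilting step and every $i\in I$,*
$$3b_i\le\langle u_i,\xi^*\rangle\le5b_i.$$

*Proof.* Set $\bar u=0$ in a cutting step. In every step,
$$\xi_j^+-\xi_j=\xi_j\xi_j^+\,(\bar u+h_p^+-h_p)(j).$$
Here $\|\bar u\|\le4t$, $\|h_p^+-h_p\|\le n^{-2}t$ and $\xi_j\xi_j^+=1+O(n^{-2})$. Hence
$$\|\xi^+-\xi-\bar u\|\le t/n.\tag{9}$$
The values of $t$ in all subsequent steps sum to at most $t/\delta$. So $\|\xi^*-\xi\|\le5t/\delta\le\sqrt n\,t$.

Fix a tilting step. At its start, $\langle u_i,\xi\rangle=0$. We add up the changes in this inner product.

- The step itself contributes $4b_i\langle\Pi_ie,\bar\Pi e\rangle+O(b_i/n)=(4+O(n^{-1/7}))b_i$.
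- By (8) and (9), a later step of the same round with scale $t''$ contributes at most $2L_it''/\sqrt n$ in absolute value. These terms total at most $2b_i/(\delta\sqrt n)<b_i/100$.
- Later rounds start at a scale below $n^{-2}t$. By the first claim, they contribute at most $n^{-3/2}b_i$ in absolute value.

The sum lies in $[3b_i,5b_i]$. ∎

**Proposition 2.** $\mathrm{MaxIE}(\Delta(H^*))\subseteq O^*$.

*Proof.* The initial constraints hold by Lemma 3. For the others, note that $0.99\le\langle\sigma,\xi^*\rangle\le1.01$.

In a tilting step, Lemmas 4 and 5 give
$$\langle h_i^+-h_i,\xi^*\rangle\le5\alpha b_i\le\frac{b_i-b_i^+}{10}\quad(i\ne p),\qquad\langle h_p^+-h_p,\xi^*\rangle\le-\eta b_p.$$
In a cutting step, these inner products are nonpositive. Telescoping from any moment yields
$$\langle h_i^*-h_i,\xi^*\rangle\le b_i/10,\qquad\|h_i^*-h_i\|\le L_i.\tag{10}$$

Let $h$ be committed at $i$, and put $g=h-h_i^*$. Unstarred values refer to the time of commitment. There are four cases.

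- **Tilted facet, $h=h_i+u_i-b_i\sigma$.** By Lemma 5 and (10), $\langle g,\xi^*\rangle\ge(3-1.01-0.1)b_i\ge b_i$ and $\|g\|\le3L_i$.
- **Wall, $h=h_i+w+b_i\sigma$.** Since $w\perp\xi$, Lemma 5 gives $|\langle w,\xi^*\rangle|\le b_i/\sqrt n$. So $\langle g,\xi^*\rangle\ge b_i/2$ and $\|g\|\le3L_i$.
- **Cut, $h=h_p^++\frac14b_p\sigma$.** Applying (10) just after the step gives $\langle g,\xi^*\rangle\ge b_p/10$ and $\|g\|\le L_p$.
- **Nearest facet of a tilting step, $h=h_p$.** Applying (10) just after the step gives $\langle g,\xi^*\rangle\ge\eta b_p-b_p^+/10\ge\eta b_p/2$ and $\|g\|\le3\eta L_p$.

Since $L_i^2\le b_i/(K\sqrt n)$, condition (7) holds in all four cases. ∎

### 3.6 Rate of decay and query complexity

**Lemma 6.** *After at most $T$ steps, $L\ge n^{-5}\exp(-O(T/\sqrt n))$.*

*Proof.* Let $\Phi=\sum_i\log(L/L_i)$. This quantity is nonnegative, starts at zero, and is unchanged by openings and closings. Lemma 4(2) gives $\sum_{i\ne p}r_i\le C_0n$. So in every step,
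$$\sum_i\log\frac{L_i}{\tilde L_i}\le2\delta n+2\sum_{i\ne p}(1-\theta_i)+\log(2n^3)\le C_1\sqrt n.$$
At least $n/4$ indices have $\tilde L_i\le L^+$, and only these contribute to $\Phi^+$. Consequently
$$\frac n4\log\frac L{L^+}+\Phi^+\le\sum_i\log\frac L{\tilde L_i}\le\Phi+C_1\sqrt n.$$
The steps together thus decrease $\log L$ by at most $4C_1T/\sqrt n$.

If the steps of a complete round multiply $L$ by $a$, then its closing and the next opening multiply $L$ by $an^{-5}/32$. There are at most $T/N$ complete rounds. Hence
$$\log(n^{-5}/L)\le8C_1T/\sqrt n+6(T/N)\log n=O(T/\sqrt n).\qquad∎$$

**Theorem 1.** *Let $n\ge n_0$ and $T\in\mathbb N$, and fix a deterministic algorithm. There are polytopes $P^-\subseteq P^+$ in $\mathcal P_n$, and polar oracles for them that answer the algorithm's first $T$ queries identically, such that*
$$\log\frac{\operatorname{Vol}(\mathrm{MaxIE}(P^+))}{\operatorname{Vol}(\mathrm{MaxIE}(P^-))}\ge n^{-9}\exp(-CT/\sqrt n).$$
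*Each polytope has at most $(T+1)d^2$ inequalities. If this bound on the number of inequalities is dropped, one may also require $P^+\subseteq2\mathbb B$.*

*Proof.* We may assume that no query is repeated. Answer the first $T$ queries by Algorithm 1. Define $P^+$ by the following members of $\mathcal G$:

- all functions that were returned, in certificates or as violated inequalities;
- the functions $s_j$ for $j\in J$;
- the functions $s_i+b\hat\sigma$ for $i\in I$, with $b=Kn^{-11/2}$, which were committed at the first opening.

For the last assertion of the theorem, also include finitely many tangent halfspaces of $\mathbb D$ whose intersection lies in $2\mathbb B$. Put
$$H^-=(h_i^*-b_i^*\sigma)_{i\in I},\qquad P^-=P^+\cap\Delta(H^-).$$
The bound on the number of inequalities follows from the size of a certificate.

On $P^+$, we have $|J|\hat\sigma=d-\sum_{i\in I}s_i\le d+|I|b\hat\sigma$. So $\hat\sigma\le3$ and $s_i\ge-n^{-3}$, which gives $P^+\subseteq(1+n^{-3})\Delta$. Lemma 4(4) and (6) give $(1-n^{-3})\mathbb B\subseteq P^-$.

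By Proposition 1, every returned ellipsoid lies in $P^-$. Its query point is therefore interior to both polytopes, and by Lemma 1 its lifted form is feasible for both. Its certificate belongs to both lists of inequalities, so that form is optimal for both. The returned violated inequalities also belong to both lists. Thus all answers are correct for both polytopes.

Finally, $\mathrm{MaxIE}(\Delta(H^*))\subseteq P^+$ by Proposition 2, while $P^-\subseteq\Delta(H^-)$. By Lemmas 3 and 4(1),
$$\log\frac{\operatorname{Vol}(\mathrm{MaxIE}(\Delta(H^*)))}{\operatorname{Vol}(\mathrm{MaxIE}(\Delta(H^-)))}=\sum_{j\in J}\log\Bigl(1+\frac{\xi_j^*}{|J|}\sum_ib_i^*\Bigr)\ge\frac12\sum_ib_i^*\ge\frac n8t^*L^*.\tag{11}$$
The last expression is at least $n(L^*)^2$, and Lemma 6 finishes the proof. ∎

**Corollary 1.** *Let $n\ge n_0$ and $0<\varepsilon\le n^{-10}$. Suppose that, for every $P\in\mathcal P_n$, a deterministic algorithm makes at most $T$ polar queries and returns an $\exp(-\varepsilon)$-maximal ellipsoid. Then*
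$$T\ge\frac{\sqrt n\log(1/\varepsilon)}{20C}.$$
*The same holds if it only estimates $\log\operatorname{Vol}(\mathrm{MaxIE}(P))$ within $\varepsilon$. It also holds if the inputs are restricted either to those with $O(n^{5/2}\log(1/\varepsilon))$ inequalities or to those inside $2\mathbb B$.*

*Proof.* Such an ellipsoid provides such an estimate. If $T$ is below the stated bound, then the gap in Theorem 1 is at least $\varepsilon^{9/10}\varepsilon^{1/20}>2\varepsilon$. The algorithm gives the same estimate for $P^+$ and $P^-$, so it fails on one of them. ∎

The polytopes in Theorem 1 depend on $T$. This dependence disappears for general convex bodies, where the oracle may return any valid inequalities.

**Corollary 2.** *Let $n\ge n_0$, and fix a deterministic rule for choosing queries $x_1,x_2,\dots$. There are a convex body $P$ with $\frac12\mathbb B\subseteq P\subseteq2\mathbb B$ and a polar oracle for it such that, whenever $x_T\in\operatorname{int}P$,*
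$$v(x_T)-v^*\ge\log\frac{\operatorname{Vol}(\mathrm{MaxIE}(P))}{\operatorname{Vol}(\mathcal E_P(x_T))}\ge n^{-9}\exp(-CT/\sqrt n).$$

*Proof.* Run Algorithm 1 forever, and let $P$ be the intersection of the bodies $O$. As in Theorem 1, all answers are correct for $P$. By Lemma 4(3), $H$ converges to some $H^\infty$. Passing to the limit in Proposition 2 gives $\mathrm{MaxIE}(\Delta(H^\infty))\subseteq P$.

The function $\sum_j\log\xi_j$ is convex in $\sum_ih_i$, with gradient $\xi$. A tilting step does not decrease it, because $u_i\perp\xi$. A cutting step decreases it by at most $tL$. If stars mark the values after query $T$, its total later decrease is thus at most $t^*L^*/\delta\le\sqrt n\,t^*L^*$.

Since $\mathcal E_P(x_T)\subseteq\Delta(H^-)$, (11) leaves a log-volume gap of at least $(n/8-\sqrt n)t^*L^*\ge n(L^*)^2$. Lemma 6 gives the second inequality. The first follows from $v(x)\ge-\log\operatorname{Vol}(\mathcal E_P(x))$ and $v^*=-\log\operatorname{Vol}(\mathrm{MaxIE}(P))$. Both are consequences of (12) below, which holds for every convex body. ∎

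## 4 An accelerated polarity process

### 4.1 Local conditioning of the potential

Write $\mathrm{MinCE}((P-x)^\circ)=\{a:(a-c)^\top Q(a-c)\le1\}$, with $c=c(x)$ and $Q=Q(x)$. We use the following facts from [11, Sects. 2 and 3].

- The function $v$ is convex and differentiable, with $\nabla v(x)=d\,c(x)$.
- Let $\Sigma$ be the covariance matrix of the points $\tilde a_k=-\nabla f_k/f_k(x)$ under the dual weights $\lambda_k/d$. Then $Q^{-1}=n\Sigma$.
- If $\mathcal E_P(x)=z+B\mathbb B$, then $B^{-2}=(1-c^\top Qc)(Q^{-1}-cc^\top)\preceq Q^{-1}$.

For any ellipsoid $E=z+B\mathbb B\subseteq P$ and $y\in\operatorname{int}E$, the ellipsoid $(E-y)^\circ$ covers $(P-y)^\circ$. The formula for its volume [11, Sect. 2] gives
$$v(y)\le-\log\operatorname{Vol}(E)-\frac d2\log\bigl(1-\|B^{-1}(y-z)\|^2\bigr),\tag{12}$$
with equality when $E=\mathcal E_P(y)$. Hence $\log\operatorname{Vol}(\mathcal E_P(y))\ge-v(y)$. It also follows that $v^*=-\log\operatorname{Vol}(\mathrm{MaxIE}(P))$, attained at the center $x^*$ of the MaxIE.

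**Lemma 7.** *Choose coordinates in which $\mathrm{MaxIE}(P)=\mathbb B$, and let $\Omega=\{x:v(x)<10^{-3}\}$.*

1. *$\Omega$ contains every $x$ with $\|x\|^2\le10^{-3}/d$.*
2. *If $x\in\Omega$ and $\mathcal E_P(x)=z+B\mathbb B$, then the eigenvalues of $B$ lie in $[0.9,1.1]$.*
3. *On $\Omega$, the function $v$ is $0.8$-strongly convex and $1.3d$-smooth.*

*Proof.* Claim 1 follows from (12) with $E=\mathbb B$.

By convexity, $P$ contains $\frac12z+\frac12(\mathrm{Id}+B)\mathbb B$, so this ellipsoid has volume at most $1$. Also $\log\det B\ge-v(x)$. The eigenvalues $\beta_k$ of $B$ therefore satisfy
$$\sum_k\log\frac{1+\beta_k}{2\sqrt{\beta_k}}\le\frac{v(x)}2<5\cdot10^{-4}.$$
Each term is nonnegative, and exceeds $10^{-3}$ if $\beta_k\notin[0.9,1.1]$. This proves claim 2.

For claim 3, fix $x\in\Omega$ and put $\tau=\|B^{-1}(x-z)\|^2$. Equality in (12) and $\det B\le1$ give $\tau\le10^{-3}$. With $E=\mathcal E_P(x)$, the right side of (12) touches $v$ from above at $x$. Its Hessian there is at most
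$$d\,\frac{1+\tau}{(1-\tau)^2}B^{-2}\prec1.3d\,\mathrm{Id}.$$

Next, let $X_y$ solve (2) at $y$. By (3) and a Schur complement, $v(y)=-\frac12\log\det X_y+\text{const}$. This holds in any fixed basis of $\mathcal F$, because the coordinates $(-\nabla f,f(y))$ for different $y$ differ by maps of determinant one.

Use a basis orthonormal for $X_x$. The certificate at $x$ then gives unit vectors $g_k=f_k/f_k(x)$ with $\sum_k\lambda_kg_kg_k^\top=\mathrm{Id}$. By Jensen's inequality and feasibility of $X_y$,
$$\log\det X_y=\sum_k\lambda_k\,g_k^\top(\log X_y)g_k\le\sum_k\lambda_k\log X_y(g_k)\le2\sum_k\lambda_k\log g_k(y).$$
Thus $v(x)-\sum_k\lambda_k\log g_k(y)$ touches $v$ from below at $y=x$. Its Hessian there is
$$\sum_k\lambda_k\tilde a_k\tilde a_k^\top\succeq d\Sigma\succeq B^{-2}\succ0.8\,\mathrm{Id}.$$

A continuous function on an open convex set is convex if at every point it is touched from below by a smooth function with positive definite Hessian there. Indeed, its difference from a chord can then have no interior maximum. Apply this to $v-0.4\|\cdot\|^2$ and to $0.65d\|\cdot\|^2-v$. ∎

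### 4.2 Convergence and query complexity

---

**Algorithm 2: The polarity process with momentum**

Given $x_0=y_0\in\operatorname{int}P$, write $\mathcal E_P(x_0)=z_0+B_0\mathbb B$. For $k=0,1,\dots$, set
$$x_{k+1}=y_k-\tfrac12B_0^2\,c(y_k),\qquad y_{k+1}=x_{k+1}+\frac{2\sqrt d-1}{2\sqrt d+1}(x_{k+1}-x_k).$$

---

**Theorem 2.** *Let $n\ge2$, $0<\varepsilon<1$ and $\varepsilon_0=10^{-6}/d$.*

1. ***(Accelerated convergence)*** *If $v(x_0)-v^*\le\varepsilon_0$, then all iterates of Algorithm 2 are interior, and $\mathcal E_P(x_k)$ is $\exp(-\varepsilon)$-maximal for $k=\lceil2\sqrt d\log(1/\varepsilon)\rceil$. Computing it takes $k+1$ polar queries.*
2. ***(Warm start)*** *Given $r$ and $R$ with $r\mathbb B\subseteq P\subseteq Rr\mathbb B$, such an $x_0$ can be found deterministically with $O(n\log(nR))$ polar queries.*

*Proof.* 1. The algorithm is affinely invariant, so we use the coordinates of Lemma 7. In the norm $\|B_0^{-1}\cdot\|$, the function $v$ is $\frac12$-strongly convex and $2d$-smooth on $\Omega$. Algorithm 2 is Nesterov's constant-momentum method for these parameters. Its standard estimate [10, Sect. 2.2.1] is
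$$v(x_k)-v^*\le2\Bigl(1-\frac1{2\sqrt d}\Bigr)^k\bigl(v(x_0)-v^*\bigr).\tag{13}$$
The step from $k$ to $k+1$ in its proof uses convexity and smoothness only between the points $x^*,x_k,y_k,x_{k+1}$. It therefore suffices to keep these points in $\Omega$.

Suppose (13) holds up to index $k$. Strong convexity gives $\|x_j\|^2\le5\varepsilon_0$ for $j\le k$, and so $\|y_k\|^2\le45\varepsilon_0$. Smoothness and $\|B_0\|\le1.1$ then give $\|x_{k+1}\|\le2\|y_k\|$. Since $180\varepsilon_0<10^{-3}/d$, all these points lie in $\Omega$.

Thus (13) holds for every $k$. The claim follows from $\log\operatorname{Vol}(\mathcal E_P(x_k))\ge-v(x_k)$.

2\. By (12), $v\le v^*+\varepsilon_0$ on the ellipsoid
$$G=x^*+\frac{10^{-3}}d\bigl(\mathrm{MaxIE}(P)-x^*\bigr),$$
whose volume is at least $(10^{-3}r/d)^n$. Starting from $Rr\mathbb B$, repeatedly query the centroid of the remaining set and cut through it. Use $\nabla v$ at interior points, stopping if it vanishes, and use the returned inequality at other points.

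By Grünbaum's inequality [3, Sect. 2.1], each cut keeps at most $2/3$ of the volume. After $O(n\log(nR))$ queries, some $y\in G$ has been removed. Only a gradient cut can remove it, and the query $x$ of that cut has $v(x)\le v(y)$ by convexity. Take $x_0$ to be the interior query with the smallest value of $v$. ∎

**Corollary 3.** *Let $n\ge n_0$. The deterministic polar query complexity of finding an $\exp(-\varepsilon)$-maximal ellipsoid is $\Theta(\sqrt n\log(1/\varepsilon))$ in each of these settings:*

1. *on $\mathcal P_n$, for $\varepsilon\le n^{-10}$;*
2. *on the polytopes with $\frac12\mathbb B\subseteq P\subseteq\frac R2\mathbb B$, for $R\ge4$ and $\varepsilon\le(nR)^{-\sqrt n}$.*

*Proof.* Corollary 1 gives both lower bounds. On $\mathcal P_n$, we have $v(0)-v^*\le n\log\frac{1+n^{-3}}{1-n^{-3}}\le\varepsilon_0$, so the origin is a warm start. In the second setting, $n\log(nR)\le\sqrt n\log(1/\varepsilon)$. Theorem 2 gives both upper bounds. ∎

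*Remark 1.* The original process does not achieve this rate. On $\Delta$, the optimal form in (2) makes the functions $s_k/s_k(x)$ orthonormal. Lemma 1 with $f=s_k$ and $g=1$ then shows that $s_k(\mathcal K(x))$ is proportional to $s_k(x)(d-s_k(x))$. The Jacobian of $\mathcal K$ at the center is therefore $(1-1/n)\,\mathrm{Id}$.

## 5 Conclusion

In high dimension, the best worst-case linear rate of a deterministic method that sees a polytope only through the polar oracle is $1-\Theta(1/\sqrt n)$. Momentum attains it near the optimum, using one shape matrix and the centers of the covering ellipsoids. The later shape matrices, the dual solutions and queries near the boundary improve the worst-case dependence on accuracy by at most a constant factor.

Three questions remain open. We do not know whether randomization helps. We have not determined whether the $O(n\log(nR))$ cost of the warm start is necessary. Finally, our hard polytopes gain inequalities as $\varepsilon$ decreases, and the optimal query complexity for a prescribed number $m$ of inequalities is not settled here.
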